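# Robust Multi-objective Learning with a Single Weight Vector

Claude

*Autonomous unpublished manuscript*

## Abstract

In robust multi-objective learning, a learner must do as well as possible, relative to a mentor, on each of $n$ objectives. The known algorithm needs only logarithmically many examples, but it returns a mixture of many weightings of the objectives. We ask whether a single weighting can be learned as cheaply. With at most $K$ actions per context, one randomly perturbed linear program achieves regret $\varepsilon$ from $O(\ln K\,\ln^2 n/\varepsilon^3)$ examples. This requires that exact ties have probability zero, but no margin or smoothness bound. The returned weighting uses only $O(\ln K\,\ln^2 n/\varepsilon^2)$ objectives, which is optimal up to the factor $\ln^2 n$. If the number of actions is unrestricted, any learner that mixes fewer than order $\ln n/\varepsilon^2$ weightings needs polynomially many examples in $n$.

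**Keywords:** multi-objective learning, apprenticeship learning, proper learning, random matrix games

## 1. Introduction

We study the model of Agarwal, Badanidiyuru, Dudík, Schapire and Slivkins (2014). A learner sees contexts, each a menu of actions scored on $n$ objectives, along with the choices of a mentor. It must produce a decision rule that improves on the mentor by as much as possible on its worst objective. Agarwal et al. come within $\varepsilon$ of the best rule using $O(\ln n/\varepsilon^2)$ examples, however many actions there are.

Their rule stores one weight vector over the objectives for every training example. Given a new context, it draws one of these vectors at random and takes the action with the highest weighted payoff. A travel assistant built in this way favors price on one day and legroom on the next, and it may choose differently from two identical menus.

The problem itself does not call for this inconsistency. If exact ties have probability zero, then maximizing one fixed weighted sum is optimal among all decision rules. Such a rule is deterministic, and its weights can be published, inspected, or passed to an existing planner. We ask whether it can be *learned* without giving up the logarithmic dependence on $n$.

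The difficulty is that a tiny change in the weights can change every decision, so the learner may need unbounded precision. Yet the rules in question have $n-1$ free parameters, and fitting them exactly to a small sample overfits.

**Our contributions.** The answer depends on the number of actions $K$, a parameter that plays no role for mixtures. We give an algorithm whose sample size is polylogarithmic in both $n$ and $K$. It gives each objective a small random handicap and solves the resulting linear program exactly. The handicaps make the exact solution sparse, and sparsity makes it stable. We prove that this level of sparsity is nearly the best possible.

We then show that some dependence on $K$ is necessary. With unrestricted actions, a learner limited to $k$ weight vectors gains at most a constant factor from examples beyond the first $k$, until it has polynomially many in $n$. In this regime, the size of the mixture used by Agarwal et al. is optimal.

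**Organization of the paper.** Section 2 states the results, and Section 3 examines two natural approaches that fail. Section 4 gives the algorithm and its analysis. Section 5 proves the lower bounds.

**Related work.** Apprenticeship learning algorithms typically return mixtures (Abbeel and Ng, 2004; Syed and Schapire, 2008) or stochastic policies (Ziebart et al., 2008). The closest work on single weight vectors concerns learning one vector of dual prices from a sample (Devanur and Hayes, 2009; Agrawal et al., 2014; Molinaro and Ravi, 2014; Hsu et al., 2016). Those analyses control all price vectors at once, which in our model takes $\tilde O(n\ln K/\varepsilon^2)$ examples. We borrow their use of general position to count ties.

Our task is also a form of finding a stationary point of a convex population loss. Foster et al. (2019) give dimension-free bounds that depend on a smoothness constant, and Areces et al. (2026) study general nonsmooth losses. We know of no earlier bound for our problem that is polylogarithmic in $n$ and free of margin or smoothness parameters.

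Several of our tools have precedents. Random linear terms are used for stability in private learning (Chaudhuri et al., 2011), and Miller et al. (2013) use random shifts to limit the number of near-winners in a maximum. Our formula for the expected support size resembles the degrees-of-freedom formula for the lasso (Zou et al., 2007). The passage from total variation stability to generalization is standard (Bassily et al., 2016). Sparse strategies obtained by sampling (Althöfer, 1994; Lipton and Young, 1994) nearly preserve the value of a game, but they do not preserve best responses.

Our main lower bound uses the strategy of identifying and then disabling sample points, from adaptive data analysis (Hardt and Ullman, 2014; Steinke and Ullman, 2015). It also draws on the hardness of privately finding an interior point (Bun et al., 2015; Alon et al., 2019).

## 2. Problem formulation and main results

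An example is a pair $(R,s)$ drawn from an unknown distribution $\mathcal D$. The *context matrix* $R$ has finitely many rows (actions), $n\ge2$ columns (objectives), and entries in $[-1,1]$. The *score vector* $s\in[-1,1]^n$ lists the mentor's payoffs. A decision rule $p$ maps $R$ to a probability vector over its rows. With $\Delta$ denoting the probability simplex in $\mathbb R^n$, define
$$\mathtt{Perf}(p)=\min_{q\in\Delta}\ \mathbb E\big[p(R)^\top Rq-s^\top q\big],\qquad \mathtt{Perf}^*=\sup_p\mathtt{Perf}(p).$$
The *regret* of $p$ is $\mathtt{Perf}^*-\mathtt{Perf}(p)$. The learner receives $m$ independent examples.

For $q\in\Delta$, the *best-response rule* $\mathrm{br}_q$ selects the first row that maximizes $Rq$. We call $\mathcal D$ *tie-free* if, for each fixed $q$, the maximizing row is almost surely unique. This condition places no limit on near-ties. Any distribution becomes tie-free if each row is shifted by an independent continuous random number, however small, and our bounds do not depend on the size of the shift.

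**Theorem 1** *There is an absolute constant $C$ with the following property. Let $\mathcal D$ be tie-free, with at most $K\ge2$ actions per context, and let $0<\varepsilon\le1$. Given $m\ge C\ln K\,\ln^2n/\varepsilon^3$ examples, our algorithm solves one linear program and returns $\hat q\in\Delta$ such that*
$$\mathbb E\,\mathtt{Perf}(\mathrm{br}_{\hat q})\ge \mathtt{Perf}^*-\varepsilon,\qquad \mathbb E\,|\mathrm{supp}\,\hat q|\le \frac{C\ln K\,\ln^2 n}{\varepsilon^2}.$$

Since $K$ enters logarithmically, the theorem applies to combinatorial action sets such as paths in a graph. By Markov's inequality, it also has a purely structural consequence. In every tie-free problem, some decision maker who looks at only $O(\ln K\ln^2n/\varepsilon^2)$ objectives has regret at most $\varepsilon$ when judged on all $n$. This number is nearly tight.

**Theorem 2** *For every power of two $K\ge2$ and every $0<\varepsilon\le1/8$, there is a tie-free distribution with $K$ actions on which $\mathrm{br}_q$ has regret greater than $\varepsilon$ whenever $|\mathrm{supp}\,q|\le \log_2K/(128\varepsilon^2)$.*

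**Unrestricted actions.** A *$k$-mixture* is a convex combination of at most $k$ best-response rules.

**Theorem 3** *There are absolute constants $c,C>0$ with the following property. Let $n\ge Ck^2m$. For every learner that maps $m$ examples to a $k$-mixture, there is a tie-free distribution on which, with probability at least $3/4$, its regret is at least*
$$c\,\min\left\{1,\ \sqrt{\frac{\ln\big(n/(k^2m)\big)}{k}}\right\}.$$

Running the algorithm of Agarwal et al. on $k$ examples gives a $k$-mixture with regret $O(\sqrt{\ln n/k})$. Hence Theorem 3 is tight up to a constant when $k\le m\le n^{1/4}$. For $k=1$, it gives constant regret until $m$ is linear in $n$.

We prove both lower bounds with $s=0$. They also hold when the mentor plays the uniform distribution over actions.

## 3. Intuition: why one weight vector suffices, and two ways to miss it

Suppose that $s=0$, and write $M$ for the context matrix. Define
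$$f_M(q)=\max_a\,(Mq)_a,\qquad F(q)=\mathbb E f_M(q),\qquad \mathrm{Gap}(q)=F(q)-\mathtt{Perf}(\mathrm{br}_q).$$
No rule earns more than $F(q)$ under the weighting $q$. Thus $\mathtt{Perf}^*\le F(q)$, and the regret of $\mathrm{br}_q$ is at most $\mathrm{Gap}(q)$.

Let $G(q)$ be the expectation of the row selected by $\mathrm{br}_q$. If $\mathcal D$ is tie-free, then $G=\nabla F$. At a minimizer $q^*$ of $F$ over $\Delta$, first-order optimality gives $\min_oG_o(q^*)=G(q^*)\cdot q^*=F(q^*)$. So $\mathrm{br}_{q^*}$ is exactly optimal.

**Idea 1: minimize $F$ approximately.** This is easy with $O(\ln n/\varepsilon^2)$ examples, but it does not control the regret. Let the two rows be $\pm(1-\alpha,-\alpha)$, where $\alpha$ is uniform on a very short interval $I\subset[1/3,2/3]$. A fair coin has performance $0$. If $q_1\notin I$, then $\mathrm{br}_q$ always takes the same row and has performance at most $-1/3$. This is so even when $q$ is extremely close to $q^*$.

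**Idea 2: minimize the empirical version of $F$ exactly.** This supplies the precision, but it overfits even with two actions. Let $m\ge10$, and index the objectives by $0,1,\dots,100m^2$. Draw a type $i\ge1$ uniformly, and draw $\alpha$ uniformly from $[\frac1{2m},\frac1m]$. The rows are
$$\pm(\alpha\mathbf 1-e_0-e_i)+\tfrac1{2m}e_0,\qquad\text{so that}\qquad f_M(q)=|\alpha-q_0-q_i|+\tfrac{q_0}{2m}.$$
With probability at least $0.99$, the sampled types are distinct. The empirical minimum is then zero: give each sampled type the weight $\alpha$ of its example, and put the remaining weight on an unseen type. Hence every empirical minimizer has $q_0=0$.

At most $2m$ types have $q_i\ge\frac1{2m}$. On all other types, $\mathrm{br}_q$ takes the row with the plus sign. Its payoff on objective $0$ is therefore below $-0.8$, whereas $\mathtt{Perf}^*\ge0$.

In this example the minimizer uses many objectives to create a tie in every training context. We will keep exact minimization while preventing the solution from using many objectives.

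## 4. Learning a single weight vector: algorithm and analysis

**Tool: Gumbel noise.** A standard Gumbel variable has distribution function $\exp(-e^{-x})$. Let $z\in\mathbb R^n$ have independent standard Gumbel coordinates, and define
$$w_o(x)=\frac{e^{-x_o}}{\sum_{o'}e^{-x_{o'}}}.$$
The logit formula says that $o$ maximizes $z_o-x_o$ with probability $w_o(x)$ (see Train, 2009). Lemma 4 extends this formula to linear programs.

We have $\mathbb E\max_oz_o\le1+\ln n$. Since $\mathbb Ee^{-z_o}=1$, Jensen's inequality gives $\mathbb E\max_o(-z_o)\le\ln n$. Hence
$$\mathbb E\big[\max_oz_o-\min_oz_o\big]\le1+2\ln n.\tag{1}$$

### 4.1. Special case: zero scores

> **Algorithm 1**
>
> **Given:** matrices $M_1,\dots,M_m$ with entries in $[-1,1]$, and a parameter $\eta>0$.
>
> **Draw** $z\in\mathbb R^n$ with independent standard Gumbel coordinates, and set $\beta=\eta/m$.
>
> **Output** $\displaystyle \hat q=\operatorname*{argmin}_{q\in\Delta}\ \Big[\beta\sum_{t=1}^m f_{M_t}(q)-z\cdot q\Big]$.

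This is a linear program. We will prove that
$$\mathbb E|\mathrm{supp}\,\hat q|\le\bar\ell:=2+2\eta^2\ln K,\qquad \mathbb E\,\mathrm{Gap}(\hat q)\le\frac{1+2\ln n}{\eta}+\frac{8\bar\ell+12\eta\sqrt{\bar\ell}}{m}.\tag{2}$$

**General position.** Let $q\in\Delta$ have support $J$. In each $M_t$, subtract one maximizing row from each of the other maximizing rows, and restrict these differences to $J$. The sample is in *general position* if, for every $q$, all these differences together with $\mathbf 1_J$ are linearly independent. In that case, at most $|J|-1$ examples have a tie at $q$.

Assume for now that each row contains an independent additive shift with a density, the same in all columns. Then general position holds almost surely. To see this, fix $J$ and the sets of maximizing rows, and write the differences as $u_i+\xi_i\mathbf 1_J$. Given the unshifted differences $u_i$, the vector $\xi$ has a density. A linear dependence requires $\sum_ic_iu_i=b\mathbf 1_J$ for some $c\ne0$ and $b$, which we fix as functions of the $u_i$. If some $q$ realizes all these ties, then $b+\sum_ic_i\xi_i=0$, an event of probability zero. We remove the assumption about shifts at the end.

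Through Lemma 6, we fix a sample in general position and take probabilities over $z$ alone.

**The law of the solution.** Let $A_t(q)$ be the convex hull of the maximizing rows of $M_t$ at $q$, and let $A(q)=\sum_tA_t(q)$. By the optimality conditions, a point $q$ with support $J$ solves the program exactly when $z$ lies in the *cell*
$$C(q)=\{\beta g+\nu\mathbf 1-x:\ g\in A(q),\ \nu\in\mathbb R,\ x\ge0,\ x_J=0\}.$$
By general position, $z_J$ determines $g$ and $\nu$.

Call $q$ a *vertex* if $\dim A(q)=|J|-1$. There are finitely many vertices, since each is determined by its support and its ties. There are also finitely many distinct cells, and the cells of non-vertices have measure zero. Almost surely, therefore, the convex set of solutions consists of a single vertex.

From now on, $J$ denotes the support of $\hat q$ and $\hat g\in A(\hat q)$ is the corresponding vector $g$. Put
$$\ell=\mathbb E|J|,\qquad d=\mathbf 1_J-|J|\,w(\beta\hat g)\in\mathbb R^n.$$

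**Lemma 4** *For every vertex $v$ and every $h\in\mathbb R^n$,*
$$\Pr[z\in C(v)+h]\ \ge\ \mathbb E\Big[\mathbb 1\{\hat q=v\}\exp\big(-d\cdot h-\tfrac12|J|\,\|h\|_\infty^2\big)\Big].\tag{3}$$
*Moreover,*
$$\ell-1=\beta\,\mathbb E[d\cdot\hat g].\tag{4}$$

**Proof** Let $I$ be the support of $v$, and write $y=\beta g+h+\nu\mathbf 1$. The event $z\in C(v)+h$ says that, for a unique pair $(g,\nu)$, we have $z_o=y_o$ on $I$ and $z_o\le y_o$ off $I$. The affine change of variables from $z_I$ to $(g,\nu)$ has Jacobian $\beta^{|I|-1}$ times a constant depending only on $v$. The integrand is
$$\prod_{o\in I}e^{-y_o}\ \exp\Big(-\sum_{o=1}^ne^{-y_o}\Big).$$
Substituting $u=e^{-\nu}$ shows that its integral over $\nu$ is $(|I|-1)!\prod_{o\in I}w_o(\beta g+h)$. Thus
$$\Pr[z\in C(v)+h]=\beta^{|I|-1}\int_{A(v)}\prod_{o\in I}w_o(\beta g+h)\,\rho_v(dg),\tag{5}$$
where $\rho_v$ is a finite measure that does not depend on $\beta$ or $h$. With $h=0$, the same calculation gives the joint law of $(\hat q,\hat g)$.

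Write $w=w(\beta g)$. Hoeffding's lemma gives $\ln\sum_ow_oe^{-h_o}\le-w\cdot h+\frac12\|h\|_\infty^2$. Therefore
$$\prod_{o\in I}\frac{w_o(\beta g+h)}{w_o}=e^{-\mathbf 1_I\cdot h}\Big(\sum_ow_oe^{-h_o}\Big)^{-|I|}\ge\exp\Big(-(\mathbf 1_I-|I|w)\cdot h-\tfrac12|I|\,\|h\|_\infty^2\Big).$$
This proves (3).

For $h=0$, the right-hand sides of (5) sum to one over the vertices, for every $\beta>0$. The set of vertices does not depend on $\beta$, and each $A(v)$ is compact, so we may differentiate this identity in $\beta$. The logarithmic derivative of $\beta^{|I|-1}\prod_{o\in I}w_o(\beta g)$ is $(|I|-1)/\beta-(\mathbf 1_I-|I|w)\cdot g$. Its expectation is zero, which is (4). ∎

**Lemma 5 (sparsity)** $\ \ell\le2+2\eta^2\ln K$.

**Proof** Let $r$ be a row of $M_t$, and let $\lambda>0$. The translated cells $C(v)-\lambda r$ are disjoint up to null sets. Summing (3) over $v$ gives
$$\mathbb E\exp\big(\lambda\,d\cdot r-\tfrac12\lambda^2|J|\big)\le1.$$
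Sum this over the rows of $M_t$ and apply Jensen's inequality to get $\lambda\,\mathbb E\max_rd\cdot r\le\ln K+\lambda^2\ell/2$. The best choice of $\lambda$ gives $\mathbb E\max_rd\cdot r\le\sqrt{2\ell\ln K}$.

The vector $\hat g$ is a sum of $m$ convex combinations of rows, one for each example. Hence (4) yields
$$\ell-1\le\beta m\sqrt{2\ell\ln K}\le\ell/2+\eta^2\ln K.\qquad∎$$

Let $\hat q^{-t}$ be the solution when example $t$ is deleted and $\beta$ is unchanged. Let $\tau_t$ be the total variation distance between the laws of $\hat q$ and $\hat q^{-t}$.

**Lemma 6 (stability)** $\ \sum_{t=1}^m\tau_t\le\ell+2\eta\sqrt\ell$.

**Proof** Fix $t$. Let $U$ be the set of vertices at which $M_t$ has no tie, and let $r(v)$ be its maximizing row at $v\in U$. Suppose we change the coefficient of $f_{M_t}$ from $\beta$ to $\beta+\lambda$, where $\lambda\ge-\beta$. The cell of each $v\in U$ becomes $C(v)+\lambda r(v)$. The modified program also has a unique solution almost surely, so these cells are disjoint up to null sets.

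Put $Z=-d\cdot r(\hat q)$ on the event $\hat q\in U$. For $\lambda>0$, summing (3) over $U$ gives
$$\mathbb E\big[\mathbb 1\{\hat q\in U\}\exp(\lambda Z-\tfrac12\lambda^2|J|)\big]\le1.$$
Since $\max(x,0)\le e^x$, taking $\lambda=\sqrt{2/\ell}$ yields
$$\mathbb E\big[\mathbb 1\{\hat q\in U\}\,Z_+\big]\le\frac1\lambda+\frac{\lambda\ell}2=\sqrt{2\ell}.$$

Deleting example $t$ corresponds to $\lambda=-\beta$. By (3) and $e^x\ge1+x$, each $v\in U$ satisfies
$$\Pr[\hat q=v]-\Pr[\hat q^{-t}=v]\le\mathbb E\big[\mathbb 1\{\hat q=v\}(\beta Z_++\tfrac12\beta^2|J|)\big].$$
Summing the positive parts over all vertices, we obtain
$$\tau_t\le\Pr[\hat q\notin U]+\beta\sqrt{2\ell}+\tfrac12\beta^2\ell .$$
If $\beta\sqrt\ell\le1$, this gives $\tau_t\le\Pr[\hat q\notin U]+2\beta\sqrt\ell$, and otherwise that bound is trivial. Finally, at most $|J|-1$ examples have a tie at $\hat q$, so the probabilities $\Pr[\hat q\notin U]$ sum to at most $\ell$ over $t$. ∎

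**Proof of (2).** The first bound is Lemma 5. For the second, let $o(q)$ be the first objective on which $\mathrm{br}_q$ has its smallest expected payoff. Define
$$\phi(M,q)=f_M(q)-\big(\mathrm{br}_q(M)^\top M\big)_{o(q)}\in[-2,2].$$
Then $\mathbb E_M\,\phi(M,q)=\mathrm{Gap}(q)\in[0,2]$. Expectations now include the sample. Since $\hat q^{-t}$ is independent of $M_t$,
$$\mathbb E\,\mathrm{Gap}(\hat q)\le\mathbb E\,\mathrm{Gap}(\hat q^{-t})+2\mathbb E\tau_t=\mathbb E\,\phi(M_t,\hat q^{-t})+2\mathbb E\tau_t\le\mathbb E\,\phi(M_t,\hat q)+6\mathbb E\tau_t.\tag{6}$$

Next, $\sum_tf_{M_t}(\hat q)=\hat g\cdot\hat q$, and the summands of $\hat g$ are the rows selected by $\mathrm{br}_{\hat q}$ except on examples with a tie. Hence
$$\sum_t\phi(M_t,\hat q)\le\hat g\cdot\hat q-\hat g_{o(\hat q)}+2|J|\le\frac{\max_oz_o-\min_oz_o}{\beta}+2|J|.\tag{7}$$
The last step holds because $\hat q$ is supported on the largest coordinates of $z-\beta\hat g$. Average (6) over $t$, and apply (7), (1), and Lemmas 5 and 6. This proves (2) for shifted rows.

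For an arbitrary tie-free distribution, replace each $M$ by $M^\zeta=(1-\zeta)M+\zeta\xi\mathbf 1^\top$, where $\xi$ has independent uniform coordinates in $[-1,1]$. The original program has a unique solution $\hat q$ for almost every $z$, because its value is concave in $z$ and so differentiable almost everywhere. The perturbed solutions $\hat q^\zeta$ therefore converge to $\hat q$ as $\zeta\to0$.

Support size is lower semicontinuous, so Fatou's lemma gives the first bound in (2). A fresh context almost surely has a unique best row at $\hat q$, and this row is also best for $(M^\zeta,\hat q^\zeta)$ once $\zeta$ is small. Bounded convergence gives the second bound. ∎

### 4.2. The general case: arbitrary scores

We use the reduction of Agarwal et al. Run Algorithm 1 on the matrices $M_t=\frac12(R_t-\mathbf 1s_t^\top)$, with $\eta=4(1+2\ln n)/\varepsilon$.

**Proof of Theorem 1** Subtracting the same vector from every row does not change best responses. So $\mathrm{br}_{\hat q}$ can be evaluated on $R$ alone, and the distribution of $M$ is tie-free. The performance of $\mathrm{br}_q$ in the original problem is twice its performance on $M$. Also, $\mathtt{Perf}^*\le\mathbb E[\max_a(Rq)_a-s^\top q]=2F(q)$ for every $q$.

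The regret is therefore at most $2\,\mathrm{Gap}(\hat q)$. By (2), its expectation is at most $\varepsilon/2+O(\eta^2\ln K/m)$, which is at most $\varepsilon$ for the stated $m$. The support bound is the first part of (2). ∎

## 5. Lower bounds

### 5.1. The size of the support

**Proof of Theorem 2** Let $b=\log_2K$, and let $L\ge2$ be the largest power of two not exceeding $1/(32\varepsilon^2)$. Let $H$ be an $L\times L$ Hadamard matrix with rows $h_i$. We use $b$ blocks of $2L$ objectives. Write the weights in block $j$ as $(q_j^+,q_j^-)$, and set $u_j=q_j^+-q_j^-$.

Choose $\theta\in(0,\varepsilon/(2b))^L$ so that no restriction $\theta_I$ with $|I|>L/2$ lies in the span of $L/2$ columns of $H$ restricted to $I$. This excludes only finitely many proper subspaces. Choose a positive $\zeta<\varepsilon/(2b)$ smaller than all the corresponding $\ell_\infty$ distances.

To draw a context, pick $i\in[L]$ and $\xi\in[0,\zeta]$ uniformly. The actions are the vectors $\sigma\in\{\pm1\}^b$, and the payoff of $\sigma$ under $q$ is
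$$\tfrac12\sum_{j=1}^b\sigma_j\,(h_i\cdot u_j-\theta_i-\xi).$$
This is affine in $q$, so its values at the corners of $\Delta$ define a row. The distribution is tie-free, and uniform play shows that $\mathtt{Perf}^*\ge0$.

Suppose that $q$ has at most $L/2$ nonzero weights in some block $j$. By the choice of $\theta$ and $\zeta$, at least $L/2$ indices $i$ satisfy $|h_i\cdot u_j-\theta_i|>\zeta$. For these indices, the mean $p_i=\mathbb E[\sigma_j\mid i]$ under $\mathrm{br}_q$ is $\pm1$. Thus $\|H^\top p\|_\infty\ge\|p\|_2\ge\sqrt{L/2}$.

The expected payoffs in block $j$ are within $\varepsilon/2$ of $\pm H^\top p/(2L)$. One of them is therefore at most $-1/\sqrt{8L}+\varepsilon/2<-\varepsilon$. So regret at most $\varepsilon$ requires more than $bL/2>b/(128\varepsilon^2)$ nonzero weights. ∎

### 5.2. The size of the mixture

We now prove Theorem 3. Each context comes from one of $N$ equally likely *members*, and each action makes a choice at every one of $L$ *levels*. To make the members choose differently at some level, a weight vector must locate a point between their thresholds. Doing so exposes a sampled member, whose data we make useless at all later levels. A sample of size $m$ can thus pay for only $m$ levels.

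The device that exposes a member is a *ruler*. This is a concatenation of nonempty words
$$Y_0\,X_1Y_1\,X_2Y_2\cdots X_NY_N\,X_{N+1}$$
whose letters are subsets of $[N]$ of size at most $m$. For $i\in[N]$, every letter of $X_iY_i$ must contain $i$. We lay the letters along $[0,1)$ in half-open slots of equal length. The *label* of a point is the letter of its slot, or $\emptyset$ outside $[0,1)$. The *mark* $t_i$ is the boundary between $X_i$ and $Y_i$.

For $S\subseteq[N]$, the *$S$-view* of a ruler consists of the marks $(t_i)_{i\in S}$ and, for each slot with letter $A$, the unordered pair $\{S\cap A,\ S\setminus A\}$. The following two lemmas are proved in the appendices.

**Lemma 7** *For all $N,m\ge1$ and $\gamma>0$, there are $\mu\in(0,1]$ and a finitely supported distribution over rulers with the following property. Let $|S|\le m$, and let $\varphi\in\mathbb R$ be a randomized function of the $S$-view. With probability at least $1-\gamma$, one of the following holds:*

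*(a) $\varphi$ is at distance more than $\mu$ from $[t_1,t_N]$;*

*(b) the label of every point within $\mu$ of $\varphi$ meets $S$.*

**Lemma 8** *There are absolute constants $c_0,C_0>0$ with the following property. For integers $1\le b\le k$, there is a matrix $B$ with entries in $[-\frac12,\frac12]$ and at most $C_0k2^b$ columns, each summing to zero, such that every probability vector $p$ with at most $k$ nonzero entries satisfies $\min_o(p^\top B)_o\le-c_0\sqrt{b/k}$.*

Below, $\|\cdot\|$ is the $\ell_\infty$ norm. We write $x\in[0,1]^{LP}$ as $(x_1,\dots,x_L)$, with each $x_j\in[0,1]^P$.

**Step 1** *For all $L,P,m\ge1$ and $\delta\in(0,1)$, there are $N$, $\rho\in(0,1]$, and random functions $\theta_{j,i}:[0,1]^{(j-1)P}\to[0,1]$, for $j\in[L]$ and $i\in[N]$, with the following property. Call level $j$ **settled** for $x$ if there are signs $\sigma_1,\dots,\sigma_P$ and a set $U$ of at least $(1-\delta)N$ members such that*
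$$\sigma_e\big(x_{j,e}-\theta_{j,i}(y)\big)>\rho\qquad\text{for all }e\in[P],\ i\in U,\ \|y-x_{<j}\|\le\rho.$$
*If $|S|\le m$ and $x$ is a randomized function of $(\theta_{j,i})_{j\in[L],\,i\in S}$, then with probability at least $1-\delta$, at most $m$ levels are unsettled.*

*Construction.* Put $\omega_1=0$ and $\omega_{j+1}=9^{LP}(\omega_j+(P+1)m)$, and take $N\ge\omega_{L+1}/\delta$. For each $j\le L+1$, we define a regular grid $\mathcal C_j\subset[0,1]^{(j-1)P}$ of mesh $r_j$. Its points are called *nodes*, and each node carries a partition of $[N]$. Level 1 has $r_1=1$ and a single node, whose partition has one class.

Suppose level $j\le L$ has been defined. For each of its nodes and each class at that node, draw an independent ruler from Lemma 7 with $\gamma=\delta/(L(P+1)|\mathcal C_j|)$. Let $\mu_j$ be the corresponding value of $\mu$. Let $t_{c,i}$ be the mark of $i$ on the ruler of its class at node $c$. Fix an order on the nodes, and define
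$$\theta_{j,i}(y)=t_{c,i}\quad\text{for the first }c\in\mathcal C_j\text{ with }\ \|y-c\|/r_j-1<t_{c,i}.\tag{8}$$
The node nearest to $y$ always satisfies this inequality.

The *probes* of a point $x\in[0,1]^{jP}$ at a node $c\in\mathcal C_j$ are the $P+1$ numbers
$$\|x_{<j}-c\|/r_j-1,\quad x_{j,1},\ \dots,\ x_{j,P}.$$
Choose $r_{j+1}\le r_j\mu_j/3$ to be the reciprocal of an integer. The *parents* of $c'\in\mathcal C_{j+1}$ are the nodes of $\mathcal C_j$ within $4r_j$ of $c'_{<j}$. There are at most $9^{LP}$ of them. Two members share a class at $c'$ if both of the following hold at every parent $c$:

- they share a class at $c$;
- on the ruler of that class, the label of each probe of $c'$ at $c$ contains both of them or neither.

Each node $c$ has a *main class* $U_c$, whose ruler is the *main ruler*. At level 1, the main class is $[N]$. To obtain $U_{c'}$, intersect the main classes of the parents and remove the labels of the probes of $c'$ on their main rulers. By induction, a main class at level $j$ omits at most $\omega_j\le\delta N$ members. Finally, put $\rho=\min_{j\le L}r_j\mu_j$.

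*Applying Lemma 7.* Let $W_j$ record, for each level-$j$ node and each class $U$ meeting $S$, the set $U\cap S$ and the $(U\cap S)$-view of its ruler. Then $W_j$ determines $\theta_{j,i}$ for $i\in S$. It also determines the restrictions to $S$ of the partitions at level $j+1$.

The rulers within a level are fresh and identically distributed. So, given all rulers up to level $j$, the law of $(W_{j+1},\dots,W_L)$ depends only on $W_j$. Now condition on all rulers up to level $j$ except the main ruler at one node $c\in\mathcal C_j$. Then $x$ is a randomized function of the $(S\cap U_c)$-view of that ruler.

By a union bound, with probability at least $1-\delta$, every probe of $x_{\le j}$ at every node $c\in\mathcal C_j$, for every $j\le L$, satisfies (a) or (b) for the main ruler and the set $S\cap U_c$. Assume this event.

*Counting levels.* Call $c\in\mathcal C_j$ *active* if $\|x_{<j}-c\|\le3r_j$. Let $\Phi_j$ be the largest value of $|S\cap U_c|$ over the active nodes of level $j$.

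Suppose $c\in\mathcal C_j$ and $c'\in\mathcal C_{j+1}$ are both active. Then $c$ is a parent of $c'$, so $U_{c'}\subseteq U_c$. Also, the probes of $c'$ at $c$ are within $\mu_j$ of those of $x_{\le j}$. It follows that $\Phi_{j+1}\le\Phi_j$, with strict inequality if (b) holds for some probe at an active node of level $j$. Since $\Phi_1\le m$, this happens at no more than $m$ levels.

At any other level $j$, alternative (a) holds for all probes at all active nodes. Let $U$ be the main class of an active node of level $j+1$. Its members use the main ruler at every active node of level $j$. Let $i\in U$ and $\|y-x_{<j}\|\le\rho$. An inactive node fails the test in (8), since the left side exceeds $1$. At an active node, (a) implies that the result of the test does not depend on $i$ or $y$. Hence (8) always selects the same node. By (a) again, each $x_{j,e}$ lies more than $\mu_j\ge\rho$ to one side of all the marks on that node's main ruler. Thus level $j$ is settled.

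**Step 2** *Let $B$ be a matrix from Lemma 8 with $V$ rows, and apply Step 1 with $P=\binom V2$ and $\delta\le\frac12$. Divide the objectives into $L$ blocks, and identify each objective with a column of $B$ so that every block contains every column. There are a fixed map $q\mapsto x(q)$ and, for each member $i$, a tie-free random context built from $(\theta_{j,i})_{j\in[L]}$ and independent noise, such that:*

*(i) each action specifies rows $a_1,\dots,a_L$ of $B$, and its payoff on an objective $o$ in block $j$ is within $\delta$ of $B(a_j,o)$;*

*(ii) if level $j$ is settled for $x(q)$, then $\mathrm{br}_q$ chooses the same $a_j$ for at least $(1-\delta)N$ members.*

Let $\kappa=\delta/(4P)$. Choose positive numbers $\lambda_1,\dots,\lambda_L,\zeta$, decreasing fast enough that
$$(V+P)\sum_j\lambda_j+\zeta\le\frac\delta2,\qquad V\sum_{j'>j}\lambda_{j'}+\zeta<\frac{\kappa\lambda_j\rho^2}2\quad\text{for all }j.\tag{9}$$
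Let $u_{j,a}(q)=\sum_oB(a,o)q_o$, where the sum is over block $j$. For a pair $e=(a,a')$ with $1\le a<a'\le V$, put
$$\psi_{j,e}(q)=\frac{u_{j,a'}(q)-u_{j,a}(q)}{\lambda_j(a'-a)},$$
and let $x_{j,e}(q)$ be the point of $[0,1]$ nearest to $\psi_{j,e}(q)$.

An action consists of rows $a_j\in[V]$ and *reports* $y_{j,e}$. Each report lies on a grid in $[0,1]$ of mesh at most $\rho/2$ that contains both endpoints. For member $i$, the payoff of the action under $q$ is the affine function
$$\sum_{j=1}^L\Big[u_{j,a_j}(q)-\lambda_j\,a_j\,\theta_{j,i}(y_{<j})+\kappa\lambda_j\sum_e\big(2y_{j,e}\psi_{j,e}(q)-y_{j,e}^2\big)\Big]+\xi .$$
Here $\xi$ is uniform on $[0,\zeta]$ and is drawn independently for each action, so the context is tie-free. At a corner of $\Delta$, we have $|\lambda_j\psi_{j,e}|\le1$ in one block and $\psi_{j,e}=0$ in the others. Together with the first part of (9), this gives (i).

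Consider an optimal action. The direct contribution of the report $y_{j,e}$ is $-\kappa\lambda_j(y_{j,e}-\psi_{j,e})^2$, up to a term that does not depend on the action. If $|y_{j,e}-x_{j,e}|>\rho$, then moving this report to the grid point nearest $x_{j,e}$ gains at least $\kappa\lambda_j\rho^2/2$. By (9), the gain exceeds any loss from later levels and from $\xi$. Hence $\|y-x(q)\|\le\rho$.

Changing $a_j$ from $a$ to $a'>a$ changes the payoff by $\lambda_j(a'-a)\big(\psi_{j,e}-\theta_{j,i}(y_{<j})\big)$, up to an error of $\zeta<\lambda_j\rho$. If level $j$ is settled and $i\in U$, this change has sign $\sigma_e$. All members of $U$ thus agree on every comparison between rows, which gives (ii).

**Finishing the proof of Theorem 3** Set
$$L=km+1,\qquad b=\min\Big\{k,\ \Big\lfloor\log_2\frac n{2C_0k^2m}\Big\rfloor\Big\},\qquad\alpha=c_0\sqrt{b/k},\qquad\delta=\min\Big\{\frac\alpha{10},\frac1{4k}\Big\}.$$
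For large enough $C$, we have $b\ge1$ and $b=\Omega(\min\{k,\ln(n/(k^2m))\})$. Also $LC_0k2^b\le n$, so the blocks of Step 2 exist. Let $\mathcal D$ choose a uniform member and then draw its context.

Condition on the identities of the sampled members, and apply Step 1 to $x(q)$ for each of the learner's $k$ weight vectors. With probability at least $3/4$, at most $km<L$ levels are unsettled for one or more of them. Some level $j$ is then settled for all $k$.

By Step 2, the mixture's expected payoffs in block $j$ are within $2\delta$ of $p^\top B$, for a probability vector $p$ with at most $k$ nonzero entries. Its performance is therefore at most $-\alpha+2\delta$. Uniform play gives $\mathtt{Perf}^*\ge-\delta$, so the regret is at least $\alpha-3\delta$.

A mentor who plays uniformly reveals nothing further and has scores in $[-\delta,\delta]$, which changes the regret by at most $2\delta$. In either case the regret is at least $\alpha/2$. Averaging over the functions $\theta_{j,i}$ yields one fixed distribution on which this happens with probability at least $3/4$. ∎

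## 6. Conclusions and open questions

A single weighting of the objectives can be learned from a sample of size polylogarithmic in the numbers of objectives and actions, and it needs to use only a few objectives. A guarantee that is logarithmic in $n$ and independent of the number of actions, like that of Agarwal et al., requires a mixture as large as theirs.

Two quantitative gaps remain. First, Theorem 1 uses order $\varepsilon^{-3}$ examples, whereas mixtures use order $\varepsilon^{-2}$. We do not know whether the extra factor is necessary, even for two actions. Second, the proof of Theorem 3 uses compactness and gives no explicit bound on the number of actions. It shows that the dependence on $K$ cannot be removed, but it does not show that $\ln K$ is the right rate.

## Appendix A. Existence of rulers

We use standard facts about ultrafilters (Hindman and Strauss, 2012, Chapters 1–4). For a finite alphabet $\Sigma$, let $\mathcal U(\Sigma)$ be the set of ultrafilters on nonempty words over $\Sigma$.

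1. The set $\mathcal U(\Sigma)$ is a semigroup, and $\lim_{W\to uv}h(W)=\lim_{A\to u}\lim_{B\to v}h(AB)$ for every bounded real function $h$.
2. It has a smallest two-sided ideal, which contains idempotents. These are called *minimal*. If $u$ is a minimal idempotent, then $u\,\mathcal U(\Sigma)\,u$ is a group with identity $u$.
3. A map between alphabets induces a homomorphism. If the map is surjective, the homomorphism sends minimal idempotents to minimal idempotents.

We need one consequence. If $u,u'$ are minimal idempotents and $v$ is arbitrary, then there is a $w$ with
$$uvw=u,\qquad wvu'=u'.\tag{10}$$
Indeed, let $g$ be the inverse of $uvu'u$ in the group at $u$, and put $w=u'g$. Since $g=ug=gu$, we have $uvw=(uvu'u)g=u$. The element $wvu'=u'gvu'$ lies in the group at $u'$, and its square is $u'g(uvu'u)gvu'=u'gvu'$. Being idempotent, it equals $u'$.

**Proof of Lemma 7** A *picker* for $S$ maps each $S$-view to a distribution over its slots. It *succeeds* if the chosen slot lies in $X_iY_i$ for some $i\in[N]\setminus S$. Fix one picker for each $S$ with $|S|\le m$. We first find rulers on which the sum of their success probabilities is arbitrarily small.

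For $0\le i\le N+1$, let $\Sigma_i$ be the alphabet permitted in the words with subscript $i$. Choose a minimal idempotent $e_i\in\mathcal U(\Sigma_i)$. Take the iterated limit in which each word with subscript $i$ tends to $e_i$, with the leftmost word outermost. We claim that every success probability has limit zero.

Fix $S$, and let $\pi(A)=\{S\cap A,S\setminus A\}$. For $i\in S\cup\{0,N+1\}$, the map $\pi$ sends $\Sigma_i$ onto the alphabet $\Gamma$ of all unordered splits of $S$. For $i\in S$, a preimage of a split is its part containing $i$.

Let $a<b$ be consecutive elements of $S\cup\{0,N+1\}$ with $b>a+1$, and let $Z=X_{a+1}Y_{a+1}\cdots X_{b-1}Y_{b-1}$. It suffices to show that the limiting probability of picking a slot in $Z$ is zero. The view depends on $Y_a,Z,X_b$ only through the concatenation $\pi(Y_a)\pi(Z)\pi(X_b)$.

Fix the words to the left of $Y_a$, and take the limits over the words to the right of $X_b$. This assigns to each word over $\Gamma$ nonnegative masses on its positions, with total at most one. Let $h(A,B,C)$ be the mass on $B$ in the word $ABC$. The remaining limit is
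$$\bar h=\lim_{A\to u}\lim_{B\to v}\lim_{C\to u'}h(A,B,C),$$
where $u=\pi(e_a)$ and $u'=\pi(e_b)$ are minimal idempotents, and $v$ is the product of the images of the ultrafilters for $Z$.

Take $w$ from (10), and consider words
$$A\,B_1W_1\,B_2W_2\cdots W_{r-1}B_r\,C.$$
The masses on $B_1,\dots,B_r$ sum to at most one. Take the iterated limit with $A\to u$, $B_i\to v$, $W_i\to w$ and $C\to u'$, again with the leftmost word outermost. The prefix before $B_i$ tends to $u(vw)^{i-1}=u$, and the suffix after it tends to $(wv)^{r-i}u'=u'$. So each of the $r$ masses has limit $\bar h$. Thus $r\bar h\le1$ for all $r$, which proves the claim.

The families of pickers form a product of finite-dimensional simplices, which is compact. For each ruler, the total success probability is continuous and affine on this space. By the claim, the open sets on which it is below $\gamma/2$ cover the space, so finitely many rulers suffice. The minimax theorem for the resulting finite game gives a distribution over these rulers under which every picker succeeds with probability at most $\gamma/2$.

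Let $D$ be the largest number of slots in these rulers, and set $\mu=1/(3D)$. The interval $[\varphi-\mu,\varphi+\mu]$ meets at most two slots, and each defines a picker. With probability at least $1-\gamma$, neither succeeds. If (a) fails, the interval lies within $X_1Y_1\cdots X_NY_N$. Each of its slots then belongs to $X_iY_i$ for some $i\in S$, which gives (b). ∎

## Appendix B. A game without sparse strategies

Results like Lemma 8 are known (Althöfer, 1994; Feder et al., 2007). We include a proof with the parameters we need.

**Proof of Lemma 8** Let $h=\lceil2k/b\rceil\le3k/b$. For a uniform $\chi\in\{\pm1\}^h$ and any $x\in\mathbb R^h$, the Paley–Zygmund inequality gives $\Pr[|\chi\cdot x|\ge\|x\|_2/\sqrt2]\ge1/12$. These events are unions of two halfspaces, so they form a class of VC dimension $O(h)$. By uniform convergence, there is a list of $O(h)$ sign vectors on which each event has frequency at least $1/24$. The average of $|\chi\cdot x|$ over the list is then at least $\|x\|_2/34$, for every $x$.

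Let $H$ have $bh\ge2k$ rows, in $b$ groups of size $h$. Its columns are the vectors $(\sigma_1\chi,\dots,\sigma_b\chi)$, where $\sigma\in\{\pm1\}^b$ and $\chi$ is in the list. Let $p^\circ$ be uniform over the rows, and set $B=\frac14(H-\mathbf 1p^{\circ\top}H)$.

If $p$ has at most $k$ nonzero entries, then $x=p-p^\circ$ satisfies $\|x\|_1\ge1$. Writing $x_1,\dots,x_b$ for its groups, we obtain
$$\min_o(x^\top H)_o=-\max_\chi\sum_{g=1}^b|\chi\cdot x_g|\le-\frac1{34}\sum_{g=1}^b\|x_g\|_2\le-\frac1{34\sqrt h}.$$
Since $p^\top B=\frac14x^\top H$, the lemma follows. ∎
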